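# ROUND THE OPERANDS: THE STATE COST OF REPEATED ORDINAL COMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state that is precise enough for one query can fail when it is rounded after every update. For proportional composition, optimal state counts are known for exact updates and for a scalar stored once under a decision margin. We ask how many states are needed when the state must be updated repeatedly under a margin, and answer for every finite multiplier set. Up to constants depending on the number of multipliers and on an arbitrarily small slack in the margin, the optimum is the read-once count times one arithmetic factor. That factor is set by the smallest gap between two chains that repetition can amplify past the margin. The lower bound covers all deterministic machines. The upper bound replaces the multipliers by powers of one base and then computes exactly. For $K$ multipliers with badly approximable logarithms, the optimum has order $M^{1-1/K}X^{1/K}$, where $M$ and $X$ are the read-once and exact counts. For every multiplicatively independent set, we express the upper and lower growth exponents through two classical Diophantine exponents.

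## 1 INTRODUCTION

A margin permits rounding, but every update may consume part of it. Anonymous (2027) studies a proportion that is multiplied by a chain of factors and then compared with ordinal thresholds. That paper finds the smallest state supporting exact updates, and the smallest state supporting margin queries when the proportion is stored only once. It also gives an example in which re-quantizing the second state produces a wrong answer. The cost of an interface that has both updates and a margin is left undetermined.

Pairwise distinguishability does not settle this cost. Two values may be safe to merge once and unsafe to merge at every step. Let $\ell$ be the logarithmic range above the threshold, and fix a relative margin and $K\ge2$ multiplicatively independent multipliers. Distinguishability gives a lower bound of order $\ell$. Allocating an equal error to each step gives an upper bound of order $\ell^2$, and exact refinement uses order $\ell^K$ states. We show that the answer is $\ell^{2-1/K+o(1)}$ for almost every multiplier set.

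This exponent follows from a formula that holds for each multiplier set separately. Call the gap between two chains *amplifiable* if repeating them across the available range separates their products by more than the margin. Every machine must resolve the smallest amplifiable gap throughout a constant fraction of its range. Conversely, a lattice argument turns the absence of smaller amplifiable gaps into a common base for all the multipliers. Thus a single pair of chains accounts for the whole cost of repetition, up to the stated constants and slack.

## 2 Related Work

**Exact and read-once interfaces.** Theorems A.10 and A.11 of Anonymous (2027) give the two budgets just described. The first is an explicit instance of the finite-bisimulation approach of Aydin Gol et al. (2012). With a margin, compatibility of inputs is not transitive. The problem then resembles minimization of incompletely specified machines, which is NP-hard in general (Pfleeger, 1973).

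**Deterministic approximate counting.** The closest lower bound is due to Wang (2024). For $3\le W\le n/10$, the best additive error of a width-$W$ read-once branching program counting the ones among $n$ bits is $n/2-\Theta(\sqrt{nW})$. Wang uses a monotone potential built on the interval labels of Ajtai et al. (2022). Our normal form uses one end of such labels, and our lower bound adapts the potential argument, with two chains in place of the two bits. We identify which pair of chains to use, show that its cost multiplies the read-once count, and prove a matching upper bound for arbitrary real weights.

**Common bases and small denominators.** Frank & Tardos (1987) use simultaneous approximation to replace weights by small integers while preserving short sign comparisons. Alam et al. (2021) study the choice of base in logarithmic number systems experimentally. Marklof (2024) determines the distribution of the smallest denominator in a small random set, whose scale gives the typical size of a common-base construction. These results do not compare that construction with arbitrary machines. Our upper bound uses the nearest-plane rounding of Babai (1986) and the transference theorem of Banaszczyk (1993).

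## 3 The Recurrent Interface

### 3.1 Contract and Coordinates

Fix multipliers $a_1,\dots,a_K\in(0,1)$, a threshold $b$ and a margin $0<\gamma<\min(b,1-b)$. A *machine* has a finite state set $S$, an encoder $E:[0,1]\to S$, transitions $F_i:S\to S$ and a readout $d:S\to\{0,1\}$. For every $p$ and every finite word $w$, with product $a_w$, we require

$$d(F_w(E(p)))=1\{a_wp>b\}\quad\text{whenever }|a_wp-b|\ge\gamma .$$

Pass to logarithms:

$$\alpha_i=\log\frac1{a_i},\qquad x=\log\frac p{b+\gamma},\qquad \ell=\log\frac1{b+\gamma},\qquad \epsilon=\log\frac{b+\gamma}{b-\gamma}.$$

A word with letter counts $v\in\mathbb N_0^K$ has weight $\alpha(w)=\alpha\cdot v$. For $x\in[-\infty,\ell]$, the contract becomes

$$\text{output }1\text{ if }x\ge\alpha(w),\qquad\text{output }0\text{ if }x\le\alpha(w)-\epsilon. \tag{1}$$

Let $N=N(\ell,\epsilon)$ be the least number of states satisfying (1).

Let $P_\ell$ be the set of word weights that are at most $\ell$. Let $m(\ell,\epsilon)$ be the largest size of a subset of $P_\ell$ with pairwise distances at least $\epsilon$. If the readout sees the whole word, the optimal count is the *read-once budget* $M=1+m(\ell,\epsilon)$ (Lemma A.1). The *exact budget* $X$ is one plus the number of distinct weights below $\log(1/b)$. Always $M\le N\le X$.

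### 3.2 Codebooks

**Rounding down is optimal (Theorem A.2).** Some machine with exactly $N$ states stores a point of a fixed codebook and rounds down after each multiplication.

**Thresholds add (Corollary A.3).** Suppose several thresholds must each satisfy the contract, with individual optima $N_i$. The joint optimum lies between $\max_iN_i$ and $1+\sum_i(N_i-1)$. Results for one threshold therefore determine the budget for $Q$ ordinal labels within a further factor $Q-1$.

## 4 How Much Must a Repeatedly Rounded Output Retain?

For $\delta>0$, define the *smallest amplifiable gap*

$$\Delta(\delta)=\min\{\alpha\cdot u-\alpha\cdot v:\ u,v\in\mathbb N_0^K,\ \ \alpha\cdot u>(1+\delta)\,\alpha\cdot v\}. \tag{2}$$

At $\delta=\epsilon/\ell$, the condition says that the two chains drift apart by more than $\epsilon$ over a distance $\ell$.

**The state budget (Theorem B.1).** Let $0<\epsilon\le\ell$ and $0<\eta\le1$, and put

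$$R_\pm=\max\left\{1,\ \frac{\epsilon}{\Delta\big((1+\eta)^{\pm1}\epsilon/\ell\big)}\right\}.$$

Then, for every multiplier set,

$$\frac{\eta^2}{160}\,m(\eta\ell/4,\epsilon)\,R_+\ \le\ N-1\ \le\ \frac{600K^2}{\eta^2}\,m(\ell,\epsilon)\,R_- . \tag{3}$$

The two packing numbers differ by at most a factor $(24/\eta)^K$. No constant depends on the multipliers' values, the threshold or the margin. Thus $N$ has the order of $M\max\{1,\epsilon/\Delta(\epsilon/\ell)\}$, with slack $1+\eta$ in the argument of $\Delta$.

**Why the bounds match.** Rounding loss can only grow along a chain, and its total stays below $\epsilon$. An amplifiable pair drifts faster than this loss can grow on average, so many mixtures of the two chains require distinct codebook points.

For the converse, collect the short near-relations among the $\alpha_i$. Their span contains no direction of excessive drift, since rounding such a direction to the lattice would give an amplifiable gap below $\Delta$. One small perturbation of the weights therefore makes all these relations exact. Transference supplies a second perturbation that places every weight on a common grid of spacing comparable to $\Delta$.

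**Round the operands (Corollary B.3).** The upper bound is attained by a *rounded-operand machine*. This is the exact refinement for a shifted threshold and for substitute multipliers that are integer powers of one base. Such machines are optimal within a constant factor if the margin is slightly enlarged. At the same margin and a quarter of the range, the factor is $O(K^2)$.

## 5 Growth Laws for Fixed Multipliers

In this section $K\ge2$ and the $\alpha_i$ are linearly independent over $\mathbb Q$. Implied constants may depend on $\alpha$.

**A geometric mean of the known budgets (Theorem C.2).** If $\alpha$ is badly approximable, then uniformly for $\epsilon\le1\le\ell$,

$$N\ \asymp\ M^{1-1/K}X^{1/K}\ \asymp\ \min\{\ell^K,\ \ell^{2-1/K}\epsilon^{-(1-1/K)}\}. \tag{4}$$

For almost every $\alpha$, this holds within a factor $\ell^{o(1)}$. Rescaling $\alpha,\ell,\epsilon$ together leaves $N$ unchanged, so the law also describes a fixed threshold with multipliers approaching one.

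**The growth exponents (Theorem C.3).** Let $\omega$ be the Diophantine exponent of the linear form $\alpha\cdot z$. Let $\lambda$ be the exponent of simultaneous approximation of the ratios $\alpha_i/\alpha_1$. For fixed $\epsilon$,

$$\limsup_{\ell\to\infty}\frac{\log N}{\log\ell}=2-\frac1{1+\omega},\qquad \liminf_{\ell\to\infty}\frac{\log N}{\log\ell}=1+\frac1{1+\lambda}. \tag{5}$$

If the limit exists, it must be $2-1/K$. Very good rational approximations make a multiplier set unusually cheap at some ranges and unusually expensive at others. For rational multipliers, both exponents lie strictly between $1$ and $2$. For "half" and "a third", the law $N=\ell^{3/2+o(1)}$ is equivalent to $\log3/\log2$ having irrationality exponent $2$.

## 6 Worked Instances

### 6.1 What Does It Cost to Repair the Known Failure?

Appendix A.5 of Anonymous (2027) shows re-quantization failing for $b=.25$, $\gamma=.01$ and multipliers $.85,.95$. The read-once construction used there has 18 states, and the exact refinement has 135. The recurrent optimum is exactly 28.

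Here $\alpha_1\approx.16252$, $\alpha_2\approx.05129$, $\ell\approx1.3471$ and $\epsilon\approx.0800$. Lemma A.4 gives $N\ge2+\lfloor\ell/\alpha_2\rfloor=28$.

For the upper bound, take $h=\alpha_1/3>\alpha_2$ and $c=26(h-\alpha_2)\approx.0749<\epsilon$. Use the codebook $\{kh-c:0\le k\le26\}$. A word of weight at most $\ell$ has $k=3v_1+v_2\le26$, and its weight is at least $k\alpha_2\ge kh-c$. The two letters lower the stored index by at most 3 and 1, respectively. Hence every run required to output 1 stays in the codebook.

### 6.2 Is the Slack in the Formula Needed?

Take $\alpha=(1,1+\theta)$ with $\theta=1/(10n)$, and $\ell=n+\frac12$. If $\epsilon>1/10$, the codebook $\{k(1+\theta)-n\theta:0\le k\le n\}$ works, so $N=n+2$ by Lemma A.4.

For fixed $\epsilon<1/10$, the two letters form an amplifiable pair with gap $\theta$. Applying (3) with small $\eta$ gives $N=\Theta(n^2)$, although $M=\Theta(n)$. The budget therefore jumps from linear to quadratic, and (3) locates the jump.

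At $\epsilon=(n+\frac14)\theta$ we have $\Delta(\epsilon/\ell)\le\theta$ and $N=n+2$. So the lower bound is false without slack.

## 7 Discussion and Limitations

The price of repeated rounding is set by near-coincidences between products of the allowed multipliers. A designer can pay essentially that price by adjusting the multipliers once and using exact transitions afterward.

We determine the order of $N$, not its exact value in general. We have not optimized the dependence on $K$ or $\eta$, and the comparison at equal range loses a factor exponential in $K$. The lower bounds concern deterministic machines and the threshold-wise contract. Randomized rounding and whole-label contracts are not covered. The results are mathematical and involve no trained models.

## REFERENCES

M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. *PODS*, 2022. arXiv:2204.09136.

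S. A. Alam, J. Garland, and D. Gregg. Low precision logarithmic number systems: Beyond base-2. arXiv:2102.06681, 2021.

Anonymous. Beyond labels: A composable ordinal interface for language models. Under review, ICLR 2027.

E. Aydin Gol, X. Ding, M. Lazar, and C. Belta. Finite bisimulations for switched linear systems. arXiv:1208.5471, 2012.

L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6:1–13, 1986.

A. Baker and G. Wüstholz. Logarithmic forms and group varieties. *J. Reine Angew. Math.*, 442:19–62, 1993.

W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 296:625–635, 1993.

J. W. S. Cassels. *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

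J. Marklof. Smallest denominators. arXiv:2310.11251, 2024.

C. P. Pfleeger. State reduction in incompletely specified finite-state machines. *IEEE Trans. Computers*, C-22:1099–1102, 1973.

Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

## A Packings and Codebooks

**Notation.** Write $e_i$ for the unit vectors and $\alpha_{\min}=\min_i\alpha_i$. The pairs $(e_i,0)$ are admissible in (2). Admissible pairs with gap at most $\alpha_{\min}$ have $\alpha\cdot v<\alpha_{\min}/\delta$, so there are finitely many. Hence the minimum in (2) is attained and $0<\Delta(\delta)\le\alpha_{\min}$.

### A.1 The Read-Once Budget

**Lemma A.1.**

1. *$P_\ell$ is covered by $m(\ell,\epsilon)$ intervals $[t,t+\epsilon)$, and $M=1+m(\ell,\epsilon)$.*
2. *For $0<\rho\le1$, $\ m(\ell,\epsilon)\le(6/\rho)^Km(\rho\ell,\epsilon)$.*

*Proof.* (1) We apply the greedy argument of Anonymous (2027, Theorem A.11) to $P_\ell$. Put $t_1=0$, and let $t_{j+1}$ be the least point of $P_\ell$ that is at least $t_j+\epsilon$. The $t_j$ are $\epsilon$-separated. The intervals $[t_j,t_j+\epsilon)$ cover $P_\ell$, and each contains at most one point of any separated set. Their number is therefore $m(\ell,\epsilon)$.

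Encode $x\ge0$ by the largest $t_j\le x$, and output $1\{\alpha(w)<t_j+\epsilon\}$. Give all $x<0$ one further state, with output 0. This satisfies (1). Conversely, any two of $-\infty,t_1,t_2,\dots$ are distinguished by a word whose weight is the larger one.

(2) Put $n_i=\lfloor\rho\ell/(K\alpha_i)\rfloor+1$. Given $\alpha\cdot v\le\ell$, write $v_i=k_in_i+r_i$ with $0\le r_i<n_i$. Then $\alpha\cdot r\le\rho\ell$ and $\sum_ik_i\le K/\rho$. So $P_\ell$ is covered by at most $\binom{\lfloor K/\rho\rfloor+K}{K}\le(6/\rho)^K$ translates of $P_{\rho\ell}$. □

### A.2 A Normal Form

For finite $T\subset(-\epsilon,\ell]$, let $\lfloor y\rfloor_T$ be the largest point of $T$ that is at most $y$, or $-\infty$ if there is none. The *codebook machine* has states $T\cup\{-\infty\}$ and

$$E(x)=\lfloor x\rfloor_T,\qquad F_i(z)=\lfloor z-\alpha_i\rfloor_T,\qquad d(z)=1\{z>-\epsilon\}.$$

Its state never exceeds the true value $x-\alpha(w)$, so it gives every required 0. Call $T$ *valid* if it also gives every required 1. For example, $P_\ell$ is valid.

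**Theorem A.2 (normal form).** *$N=1+\min\{|T|:T\text{ valid}\}$.*

*Proof.* A valid codebook gives a machine with $1+|T|$ states. Conversely, take any machine satisfying (1). For each state $s$, put

$$Z_s=\{x-\alpha(w):x\in P_\ell,\ F_w(E(x))=s\},\qquad l_s=\inf Z_s .$$

Since $Z_s-\alpha_i\subseteq Z_{F_i(s)}$, we have $l_{F_i(s)}\le l_s-\alpha_i$. Let $T=\{l_s:s\in S\}\cap(-\epsilon,\ell]$. Some $Z_s$ is unbounded below, so $|T|\le|S|-1$.

Suppose $\ell\ge x\ge\alpha(w)$. Let $s_0,\dots,s_n$ be the run of the given machine on $w$ from the input $\alpha(w)\in P_\ell$. Then $d(s_n)=1$, so (1) forces $Z_{s_n}\subset(-\epsilon,\ell]$. Only finitely many differences between a point of $P_\ell$ and a word weight exceed $-\epsilon$, so $l_{s_n}>-\epsilon$. Thus $x\ge l_{s_0}>\dots>l_{s_n}>-\epsilon$, and every $l_{s_k}$ lies in $T$.

By induction, the codebook run from $x$ is at least $l_{s_k}$ after $k$ letters. It therefore outputs 1. □

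**Corollary A.3 (several thresholds).** *The least size of a machine with one correct readout per threshold $b_i$ lies between $\max_iN_i$ and $1+\sum_i(N_i-1)$.*

*Proof.* The lower bound is immediate. For the upper bound, map optimal codebooks back to the scale of $p$, and take their union together with $0$. Round down to this set and read bit $i$ as $1\{z>b_i-\gamma\}$. By induction, the state is at most the true product and at least the state of each individual codebook machine. The first fact gives the required zeros and the second the required ones. □

**Lemma A.4 (monotone potential).** *Let $T$ be valid and $\alpha\cdot v\le\ell$. Let $U(v)$ be the least point of $T$ from which every word with counts $v$ ends in $T$. Then $\phi(v)=U(v)-\alpha\cdot v$ lies in $(-\epsilon,0]$ and is nondecreasing in each coordinate. In particular, $N\ge2+\lfloor\ell/\alpha_{\min}\rfloor$.*

*Proof.* By validity, $\lfloor\alpha\cdot v\rfloor_T$ qualifies, so $U(v)$ exists and $\phi(v)\le0$. A run from $U(v)$ with counts $v$ ends above $-\epsilon$ and at most at $\phi(v)$, so $\phi(v)>-\epsilon$.

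The state $F_i(U(v+e_i))$ qualifies for $v$. Hence $U(v)\le U(v+e_i)-\alpha_i$, which is the claimed monotonicity. It also shows that the values $U(ke_i)$, for $0\le k\le\ell/\alpha_i$, are distinct. □

## B The State Budget

Let $G(\ell,\epsilon)\ge N(\ell,\epsilon)$ be the least size of a rounded-operand machine satisfying (1).

**Theorem B.1 (state budget).** *For $0<\epsilon\le\ell$ and $0<\eta\le1$, the bounds (3) hold. The upper bound holds with $G$ in place of $N$.*

### B.1 Proof of the Lower Bound

Fix a valid $T$, with $U$ and $\phi$ as in Lemma A.4. Let $u,v$ attain $\Delta=\Delta((1+\eta)\epsilon/\ell)$. Put $B=\alpha\cdot v$ and $R=\epsilon/\Delta$. Admissibility gives $RB<\ell/(1+\eta)$. Set

$$\theta=\eta/8,\qquad J=\lceil\theta R\rceil,\qquad n=\lceil(1+2\theta)R\rceil .$$

Keep every second point of a maximum $\epsilon$-separated subset of $P_{\eta\ell/4}$. This gives a set $Y$ of count vectors with $2\epsilon$-separated weights and $|Y|\ge m(\eta\ell/4,\epsilon)/2$.

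*Mixtures.* For $y\in Y$ and integers $0\le j<J$ and $j\le t<n$, put

$$\pi(y,j,t)=y+ju+(t-j)v .$$

Since $j<\theta R$, $t<(1+2\theta)R$ and $\epsilon\le\ell$, its weight satisfies

$$\alpha\cdot y+tB+j\Delta\ \le\ \ell\left(\frac\eta4+\frac{1+\eta/4}{1+\eta}+\frac\eta8\right)\le\ell .$$

So $U$ and $\phi$ are defined at all these points.

*Counting records.* Fix $(y,j)$ and let $g(t)=t\Delta-\phi(\pi(y,j,t))$. Call $t$ a *record* if $g(t)>g(t')$ for all $j\le t'<t$. This includes $t=j$.

Monotonicity of $\phi$ gives $g(t)-g(t-1)\le\Delta$. Hence the running maximum of $g$ rises only at records, and by at most $\Delta$ each time. The range of $\phi$ gives $g(n-1)-g(j)>(n-1-j)\Delta-\epsilon$. The number of records therefore exceeds

$$n-j-R\ >\ n-(1+\theta)R\ \ge\ \frac{\theta n}{1+2\theta}\ \ge\ \frac{\eta n}{10}.$$

By averaging, some $t\in\{0,\dots,n-1\}$ is a record for at least $\eta|Y|J/10$ pairs $(y,j)$. Fix this $t$.

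*Records need distinct states.* The value $U(\pi(y,j,t))$ lies in $\alpha\cdot y+tB+(-\epsilon,\epsilon)$. These intervals are disjoint for different $y$.

Now take two of the selected pairs, $(y,j)$ and $(y,j+k)$, with $k>0$. Then $t-k\ge j$ and $\pi(y,j+k,t)=\pi(y,j,t-k)+ku$. With $g$ belonging to $(y,j)$, monotonicity gives

$$\begin{aligned}U(\pi(y,j+k,t))-U(\pi(y,j,t))&\ge k\Delta+\phi(\pi(y,j,t-k))-\phi(\pi(y,j,t))\\&=g(t)-g(t-k)>0 .\end{aligned}$$

Thus $|T|\ge\eta|Y|J/10$. Since $J\ge(\eta/8)\max\{1,R\}$, Theorem A.2 gives the lower bound. □

### B.2 From Amplifiable Gaps to a Common Base

We use the following theorem of Banaszczyk (1993). If every nonzero vector of a rank-$k$ Euclidean lattice $\Lambda$ has length at least $r$, then every point of its span is within $k/(2r)$ of the dual lattice $\Lambda^*$.

**Lemma B.2 (common base).** *Let $0<\delta\le1$, $0<\eta\le1$ and $\Delta=\Delta(\delta)$.*

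1. *There are $h\ge\eta^2\Delta/(144K^2)$ and positive integers $n_i$ with $\alpha_i\le hn_i<(1+(1+\eta)\delta)\alpha_i$ for all $i$.*
2. *If $h>0$ and integers $n_i$ satisfy $\alpha_i\le hn_i\le(1+\delta)\alpha_i$ for all $i$, then $h\le3\Delta$.*

*Proof.* (1) Let $\Gamma=\prod_i\alpha_i\mathbb Z$. For $z\in\mathbb R^K$, put $\sigma(z)=\sum_iz_i$ and $\nu(z)=\sum_i\max\{-z_i,0\}$. Splitting a lattice vector into positive and negative parts shows that

$$z\in\Gamma,\quad\sigma(z)>\delta\nu(z)\quad\Longrightarrow\quad\sigma(z)\ge\Delta. \tag{6}$$

Give $\mathbb R^K$ the inner product

$$\langle y,z\rangle=\sigma(y)\sigma(z)+K\delta^2\sum_iy_iz_i .$$

All distances and projections below refer to it. Both $\sigma$ and $\delta\nu$ are 1-Lipschitz, the latter by Cauchy–Schwarz.

*Collecting short relations.* Put $r=\eta\Delta/(6\sqrt K)$ and start with $V=\{0\}$. While some $z\in\Gamma\setminus V$ is within distance $r$ of $V$, replace $V$ by $V+\mathbb Rz$. This stops after at most $K$ steps.

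The chosen vectors form a basis of $V$ with Gram–Schmidt lengths at most $r$. Rounding coefficients from the last vector to the first shows that every point of $V$ is within $\sqrt K\,r/2=\eta\Delta/12$ of $\Gamma$.

*Making them exact.* Put $\delta_1=(1+\eta/2)\delta$. We claim that $\sigma\le\delta_1\nu$ on $V$. Otherwise, scale a violating $z\in V$ so that $\sigma(z)=\Delta/2$. Then

$$\sigma(z)-\delta\nu(z)>\frac\Delta2\cdot\frac\eta{2+\eta}\ge\frac{\eta\Delta}6 .$$

A point $z'\in\Gamma$ within $\eta\Delta/12$ of $z$ has $\sigma(z')>\delta\nu(z')$ and $\sigma(z')<\Delta$. This contradicts (6).

Since $\nu$ is sublinear, Hahn–Banach extends $\sigma|_V$ to a linear form $g\le\delta_1\nu$ on $\mathbb R^K$. Evaluating at $\pm e_i$ gives $-\delta_1\le g(e_i)\le0$. Hence $f=\sigma-g$ vanishes on $V$ and has coefficients $f_i\in[1,1+\delta_1]$. In particular, $V\ne\mathbb R^K$.

*Finding the grid.* Let $\Lambda$ be the projection of $\Gamma$ onto $V^\perp$. By the stopping rule, its nonzero vectors are longer than $r$, so it is a lattice spanning $V^\perp$. The form $f$ is represented by a vector $\hat f\in V^\perp$.

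Put $h_0=\eta^2\Delta/(48K^2)$. Banaszczyk's theorem, applied to $\hat f/h_0$, gives $\xi\in\Lambda^*$ such that $y=h_0\xi-\hat f$ satisfies

$$\|y\|\le\frac{h_0K}{2r}=\frac\eta{16\sqrt K}.$$

The form $\langle h_0\xi,\cdot\rangle$ has coefficients $\beta_i=f_i+\sigma(y)+K\delta^2y_i$. The bound on $\|y\|$ gives $|\sigma(y)|\le\eta/16$ and $K\delta^2|y_i|\le\eta\delta/16$. With $\beta=\min_i\beta_i$, it follows that

$$1-\frac\eta8\le\beta<3,\qquad \frac{\beta_i}\beta-1\le\frac{(1+5\eta/8)\,\delta}{1-\eta/8}<(1+\eta)\delta .$$

The form $\langle\xi,\cdot\rangle$ is integer-valued on $\Gamma$, so $n_i=\alpha_i\beta_i/h_0$ is a positive integer. Taking $h=h_0/\beta$ gives $hn_i=\alpha_i\beta_i/\beta$, as required.

(2) Put $\alpha'_i=hn_i$ and let $u,v$ attain $\Delta$. Then $\alpha'\cdot u\ge\alpha\cdot u>(1+\delta)\alpha\cdot v\ge\alpha'\cdot v$. So $\alpha'\cdot(u-v)$ is a positive multiple of $h$. It is at most $(1+\delta)\Delta+\delta\,\alpha\cdot v\le3\Delta$. □

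### B.3 Proof of the Upper Bound

Apply Lemma B.2(1) with $\delta=\epsilon/((1+\eta)\ell)$, and put $\alpha'_i=hn_i$. The substitute multipliers are powers of $e^{-h}$. Since $\delta'=\max_i\alpha'_i/\alpha_i-1<\epsilon/\ell$, we can choose $c\in(\delta'\ell,\epsilon)$.

Use the exact refinement for the weights $\alpha'$ and the threshold $-c$. Its cuts are

$$\mathcal C=\{\alpha'\cdot v-c:v\in\mathbb N_0^K\}\cap(-\infty,\ell).$$

The state of $x$ records which cuts lie strictly below $x$, so there are $1+|\mathcal C|$ states. If $t$ is a cut, then $t+\alpha_i'$ is a cut or is at least $\ell$. Hence the state of $x$ determines that of $x-\alpha_i'$, and the machine computes $1\{x-\alpha'(w)>-c\}$.

If $x\ge\alpha(w)$, then $\alpha(w)\le\ell$ and $x-\alpha'(w)\ge-\delta'\ell>-c$. If $x\le\alpha(w)-\epsilon$, then $x-\alpha'(w)\le-\epsilon<-c$. So (1) holds.

A cut with $\alpha\cdot v\le\ell$ lies in $(\alpha\cdot v-\epsilon,\alpha\cdot v)$. Every other cut lies in $(\ell-\epsilon,\ell)$. By Lemma A.1, the cuts lie in $m(\ell,\epsilon)+1$ intervals of length at most $2\epsilon$. They also belong to $h\mathbb Z-c$. Therefore

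$$|\mathcal C|\le2m(\ell,\epsilon)\left(1+\frac{2\epsilon}h\right)\le\frac{600K^2}{\eta^2}\,m(\ell,\epsilon)\,R_- .\qquad□$$

**Corollary B.3 (optimality of rounded operands).** *There is an absolute constant $C$ such that, for $\epsilon\le\ell/4$ and $0<\eta\le1$,*

$$G(\ell,(1+\eta)^2\epsilon)\le CK^2\eta^{-4}(24/\eta)^KN(\ell,\epsilon),\qquad G(\ell/4,\epsilon)\le CK^2N(\ell,\epsilon).$$

*Proof.* For the first inequality, the upper bound for $G$ and the lower bound for $N$ both involve $\Delta((1+\eta)\epsilon/\ell)$. Use $(1+\eta)^2\le4$, and compare the packing numbers by monotonicity in $\epsilon$ and Lemma A.1(2). For the second, take $\eta=1$. Both bounds then involve $m(\ell/4,\epsilon)$ and $\Delta(2\epsilon/\ell)$. □

## C Growth Laws

**Notation and cited facts.** Let $K\ge2$, and let the $\alpha_i$ be linearly independent over $\mathbb Q$. Write $|z|$ for the maximum norm, $A=\sum_i\alpha_i$ and $\psi(q)=\max_i\operatorname{dist}(q\alpha_i/\alpha_1,\mathbb Z)$. Define

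$$\omega=\sup\{\kappa:|\alpha\cdot z|<|z|^{-\kappa}\text{ for infinitely many }z\in\mathbb Z^K\},$$

$$\lambda=\sup\{\kappa:\psi(q)<q^{-\kappa}\text{ for infinitely many }q\in\mathbb N\}.$$

Dirichlet's theorem and Khintchine's transference inequality give

$$\omega\ge K-1,\qquad\frac1{K-1}\le\lambda\le\frac{\omega-K+2}{K-1}, \tag{7}$$

and $\omega=K-1$ for almost every $\alpha$ (Cassels, 1957). If the $a_i$ are algebraic, then $\omega<\infty$ (Baker & Wüstholz, 1993).

For each $\kappa>\omega$ there is $c>0$ with

$$|\alpha\cdot z|\ge c|z|^{-\kappa}\qquad(0\ne z\in\mathbb Z^K). \tag{8}$$

Call $\alpha$ *badly approximable* if (8) holds with $\kappa=K-1$, as it does for $(1,\sqrt2)$. Implied constants may depend on $\alpha$ and $\kappa$.

Two observations connect $\Delta$ with these definitions, for $0<\delta\le2$.

* **(a)** $\Delta(\delta)=|\alpha\cdot z|$ for some integer $z\ne0$ with $\alpha_{\min}|z|\le4\Delta(\delta)/\delta$. Take $z=u-v$ for a minimizing pair, and use $\alpha\cdot u+\alpha\cdot v\le(1+2/\delta)\Delta(\delta)$.
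* **(b)** If $z$ is an integer vector with $|\alpha\cdot z|>\delta A|z|$, then $\Delta(\delta)\le|\alpha\cdot z|$. The positive and negative parts of $z$ or of $-z$ form an admissible pair.

**Lemma C.1.** *Assume (8). For $0<\delta\le2$ and $\epsilon\le1\le\ell$,*

$$\delta^{\kappa/(\kappa+1)}\lesssim\Delta(\delta)\lesssim\delta^{(K-1)/(\kappa+1)},$$

$$\min\{\ell^K,\ell\epsilon^{-(K-1)/\kappa}\}\lesssim m(\ell,\epsilon)\lesssim\min\{\ell^K,\ell/\epsilon\}.$$

*Proof.* Observation (a) and (8) give $\Delta\gtrsim(\Delta/\delta)^{-\kappa}$, which is the first lower bound.

By pigeonhole on $\{0,\dots,n\}^K$, some $z\ne0$ with $|z|\le n$ has $|\alpha\cdot z|\le An^{1-K}$. If $cn^{-\kappa}>\delta An$, then (b) applies to $z$. For small $\delta$, the largest such $n$ has order $\delta^{-1/(\kappa+1)}$, which gives the upper bound on $\Delta$. For $\delta$ bounded away from zero, use $\Delta\le\alpha_{\min}$.

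The upper bound on $m$ follows from $|P_\ell|\lesssim\ell^K$ and $m\le1+\ell/\epsilon$.

For the lower bound, take $n=\lfloor\min\{\ell/(2A),(c/\epsilon)^{1/\kappa}\}\rfloor$. The weights of $\{0,\dots,n\}^K$ are $\epsilon$-separated and lie in $[0,An]\subseteq[0,\ell/2]$. Translate them by all multiples of $\alpha_1\lceil(An+1)/\alpha_1\rceil$ in $[0,\ell/2]$. There are $\gtrsim\ell/(n+1)$ translates. They lie in $P_\ell$ and are at least $1$ apart. Hence $m\gtrsim\ell(n+1)^{K-1}$. □

**Theorem C.2 (interpolation).** *For badly approximable $\alpha$, (4) holds uniformly for $\epsilon\le1\le\ell$. If $\omega=K-1$, it holds within a factor $\ell^{o(1)}$ as $\ell\to\infty$, uniformly for $\epsilon\le1$.*

*Proof.* Independence and $\ell<\log(1/b)<\ell+\epsilon$ give $X\asymp\ell^K$. With $\kappa=K-1$ and $\eta=1$, Lemma C.1 gives

$$M\asymp\min\{\ell^K,\ell/\epsilon\},\qquad R_\pm\asymp\max\{1,(\epsilon\ell^{K-1})^{1/K}\}\asymp(X/M)^{1/K}.$$

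Theorem B.1 and Lemma A.1(2) now give (4).

Suppose only that $\omega=K-1$. For $\epsilon\ge\ell^{-K}$, repeat the calculation with $\kappa>K-1$. The bounds change by powers of $\ell/\epsilon\le\ell^{K+1}$ whose exponents tend to zero as $\kappa\downarrow K-1$. For $\epsilon<\ell^{-K}$, Lemma C.1 with $\kappa=K$ gives $M\asymp\ell^K$, and $M\le N\le X$ finishes the proof. □

**Theorem C.3 (growth exponents).** *For fixed $\epsilon>0$, (5) holds, with $1/\infty=0$. The two exponents agree if and only if $\omega=K-1$, and then both equal $2-1/K$. For algebraic multipliers, both lie in $(1,2)$.*

*Proof.* Allow constants to depend on $\epsilon$. Multiples of $\alpha_1$ show that $m(\ell,\epsilon)\asymp\ell$. Since $\Delta\le\alpha_{\min}$, Theorem B.1 gives

$$\ell/\Delta(2\epsilon/\ell)\ \lesssim\ N\ \lesssim\ \ell/\Delta(\epsilon/(2\ell)).$$

It therefore suffices to show that, as $\delta\to0$, the ratio $\log\Delta(\delta)/\log\delta$ has upper limit $1-1/(1+\omega)$ and lower limit $1/(1+\lambda)$.

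*Upper limit.* Lemma C.1 bounds it by $\kappa/(1+\kappa)$ for every $\kappa>\omega$. Observation (a) gives $\Delta\gtrsim\delta$, which bounds it by $1$ when $\omega=\infty$.

For $0<\kappa<\omega$, take arbitrarily large $z$ with $D=|\alpha\cdot z|<|z|^{-\kappa}$, and put $\delta=D/(2A|z|)$. Then $\delta\to0$ and $\delta\gtrsim D^{1+1/\kappa}$. By (b), $\Delta(\delta)\le D\lesssim\delta^{\kappa/(1+\kappa)}$. Let $\kappa\uparrow\omega$.

*Lower limit.* Let $q(\delta)$ be the least $q\ge1$ with $\psi(q)\le\delta q$. We first show that, for a constant $C$ and all small $\delta$,

$$q(C\delta)\ \lesssim\ 1/\Delta(\delta)\ \lesssim\ q(\delta/C). \tag{9}$$

Lemma B.2(1) with $\eta=1$ gives $n_1\le3\alpha_1/h\lesssim1/\Delta(\delta)$. It also gives

$$|n_1\alpha_i/\alpha_1-n_i|\le2\delta\alpha_i/h\le2\delta n_1\alpha_i/\alpha_1 .$$

This proves the left inequality.

For the right inequality, let $q=q(\delta/C)$ and let $n_i$ be an integer nearest to $q\alpha_i/\alpha_1$. If $C\ge4\alpha_1/\alpha_{\min}$, each ratio $n_i\alpha_1/(q\alpha_i)$ lies within $\delta/4$ of $1$. Then $h=\alpha_1/(q(1-\delta/4))$ satisfies the hypothesis of Lemma B.2(2). Hence $\alpha_1/q\le3\Delta(\delta)$.

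For $\kappa>\lambda$, we have $\psi(q)\gtrsim q^{-\kappa}$ for all $q$, so $q(\delta)\gtrsim\delta^{-1/(1+\kappa)}$. For $0<\kappa<\lambda$, infinitely many $q$ satisfy $\psi(q)<q^{-\kappa}$. Choosing $\delta=q^{-1-\kappa}$ then gives $q(\delta)\le\delta^{-1/(1+\kappa)}$. Together with $q(\delta)\ge1$ and (9), these bounds give the lower limit.

Finally, (7) places $2-1/K$ between the two exponents in (5). They can therefore agree only if $\omega=K-1$. In that case (7) forces $\lambda=1/(K-1)$, and they do agree. For algebraic multipliers, $\omega$ is finite, and so is $\lambda$ by (7). □
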